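# An Exact Envelope Theorem for Lipschitz Objectives with Applications to Payoff Equivalence

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine which objectives obey the envelope theorem, among those that are Lipschitz in a scalar parameter uniformly over a Borel set of alternatives. On a compact interval, the integral envelope formula holds for all prices of the alternatives if and only if the parameters at which some alternative has a concave kink form a null set. The same condition is necessary and sufficient for payoff equivalence. When it fails, some allocation rule has an infinite-dimensional set of incentive compatible payments.

In several dimensions, we characterize the uniformly Lipschitz utilities for which payoff equivalence holds on all smoothly connected type spaces. We then fix a compact convex type space and consider minima of compact families of smooth functions. For these, payoff equivalence holds under all lotteries and smooth additive perturbations exactly when a pseudo-distance built from the kinks vanishes. This can happen even if every type is a kink.

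We apply the results to Bayesian mechanisms, generic Lipschitz utilities, Groves payments and transport potentials.

## 1 Introduction

An envelope theorem recovers the value of a program from the derivative of its objective at the optimum. In mechanism design the parameter is an agent's type, and the theorem yields payoff equivalence: the allocation rule determines payments up to a constant (Myerson [16], Holmström [9]).

Objectives are often not differentiable in the type. Loss aversion, maxmin preferences and perfect complements all produce kinks, and Holmström already gave a kinked example in which payments are not determined. Successive papers have therefore enlarged the class of admissible objectives. Milgrom and Segal [13] allow arbitrary choice sets but keep differentiability in the type. Krishna and Maenner [11] treat convex utilities and regular Lipschitz mechanisms. Morand, Reffett and Tarafdar [15, Section 4.4] retain only one regularity hypothesis, Clarke regularity in the type. All these conditions are sufficient, and they leave open where the theorem stops being true.

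Exact conditions are known for related questions. Heydenreich, Müller, Uetz and Vohra [8] test a *given allocation rule* through distances in its allocation graph (see also Kos and Messner [12], and Carbajal [2] for efficient rules). Chung and Olszewski [4] characterize the admissible *type spaces* when there are finitely many alternatives. The work closest to ours is that of Carbajal and Ely [3], who describe the payments implementing a given rule by selections from an interval of Dini derivatives. Sinander's converse envelope theorem [17] relates the envelope formula to a first-order condition, which is a different matter. To our knowledge, no earlier result identifies the *objectives* for which the envelope formula, or payoff equivalence, holds for every implementable rule.

Section 3 gives the answer for uniformly Lipschitz objectives on a compact interval. Call a type kinked if the utility of some alternative has a concave kink there. Both properties hold if and only if almost no type is kinked. Sufficiency is essentially contained in [13] and [3]. The contribution is necessity, which needs no single crossing, no one-sided derivatives, and only a Borel structure on the alternatives.

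Necessity is not a local matter. A menu built for the kinked types is also offered to all other types, and their choices may pin its prices down. We show by example that this does happen on a half-line and on a rectangle. The proof shows that on a compact interval the menu can always be priced so that it does not.

The rest of Section 3 concerns multidimensional types. The interval theorem characterizes the utilities for which payoff equivalence holds on all smoothly connected type spaces. On one fixed multidimensional type space the kinks alone do not decide the question for a given utility, and we do not characterize that case in general. For minima of smooth functions, they do decide it once lotteries and smooth additive perturbations are allowed. The largest possible failure of payoff equivalence is then, up to a factor equal to the dimension, the least total size of the kinks crossed by a path.

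Section 4 contains applications. One of them shows how far Clarke regularity is from being necessary. With a compact set of alternatives, a Baire-generic Lipschitz utility has the largest possible Clarke gradient at every interior type, and yet it satisfies payoff equivalence. The standard results we use are stated in the Appendix.

## 2 Lipschitz objectives

We consider programs of the form

$$\max_{x\in X}\{u(x,t)-P(x)\} \tag{1}$$

in which $X$ is a set of alternatives, the parameter or type $t$ lies in $\Omega\subset\mathbb R^d$, and $P:X\to\mathbb R\cup\{+\infty\}$ is a price schedule. Lebesgue measure on the line is written $|\cdot|$.

**Assumption 2.1:** $X$ is a Borel subset of a complete separable metric space, and $u(\cdot,t)$ is Borel for each $t$. Each point of $\Omega$ has a neighborhood in $\Omega$ on which the functions $u(x,\cdot)$, $x\in X$, have a common Lipschitz constant.

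### 2.1 Mechanisms and value functions

A mechanism on a type space $T\subset\Omega$ consists of an allocation rule $\chi:T\to X$ and a payment rule $\mu:T\to\mathbb R$. Its value function is $V(t)=u(\chi(t),t)-\mu(t)$. It is incentive compatible, and $\mu$ is said to implement $\chi$, if

$$V(s)-V(t)\ \ge\ u(\chi(t),s)-u(\chi(t),t)\qquad\text{for all } s,t\in T. \tag{2}$$

Such mechanisms are the same thing as selections of solutions to (1) with finite value. A selection $\chi$ is implemented by $P\circ\chi$. Conversely, under (2), the schedule

$$P(x)=\sup_{t\in T}\{u(x,t)-V(t)\} \tag{3}$$

satisfies $P\circ\chi=\mu$ and makes $\chi(t)$ optimal for each $t$.

**Definition 1** *Payoff equivalence holds on $T$ if any two payment rules that implement the same allocation rule on $T$ differ by a constant.*

For a function $f$ of one variable, we use the Dini derivatives

$$D^+f(t)=\limsup_{h\downarrow0}\frac{f(t+h)-f(t)}{h},\qquad D_-f(t)=\liminf_{h\downarrow0}\frac{f(t)-f(t-h)}{h}.$$

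The next lemma is standard ([13, Theorem 1], [3]). It uses only the Lipschitz part of Assumption 2.1.

**Lemma 2** *Let $(\chi,\mu)$ be incentive compatible on $T$ and let $\gamma:[0,1]\to T$ be Lipschitz. Then $V\circ\gamma$ is Lipschitz. If it is differentiable at $\tau\in(0,1)$, the function $f=u(\chi(\gamma(\tau)),\gamma(\cdot))$ satisfies*

$$D^+f(\tau)\le (V\circ\gamma)'(\tau)\le D_-f(\tau).$$

**Proof.** Applying (2) in both orders shows that $V$ inherits the common local Lipschitz constants. For the inequalities, take $t=\gamma(\tau)$ and $s=\gamma(\tau\pm h)$ in (2), divide by $h$, and let $h\downarrow0$. ■

### 2.2 Concave kinks

**Definition 3** *A Lipschitz function $f$ of one variable has a concave kink at an interior point $t$ of its domain if $D^+f(t)<D_-f(t)$. For a Lipschitz path $\gamma:[0,1]\to\Omega$, the kink set $K_\gamma$ consists of the $\tau\in(0,1)$ at which $u(x,\gamma(\cdot))$ has a concave kink for some $x\in X$. When $\Omega=[0,1]$ and $\gamma$ is the identity, we write $K$.*

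Equivalently, $f$ has a concave kink at $t$ if there are rationals $p$, $c>0$ and $\delta>0$ such that

$$f(s)\le f(t)+p(s-t)-c|s-t|\qquad\text{whenever } |s-t|\le\delta. \tag{4}$$

A single Lipschitz function has kinks only on a null set. The kink set of a family can be much larger: for $u(x,t)=-|t-x|$ and $X=[0,1]$, it is $(0,1)$.

For fixed $(p,c,\delta)$, the pairs $(x,t)$ at which $u(x,\cdot)$ satisfies (4) form a Borel set, since it suffices to test rational values of $s-t$. Kink sets are therefore analytic, hence measurable.

**Proposition 4** *Let $\Omega$ be open. Then $K_\gamma$ is null for every $C^1$ path $\gamma$ in each of the following cases:*

*(i) each $u(x,\cdot)$ is differentiable;*

*(ii) each $u(x,\cdot)$ is upper Clarke regular;*

*(iii) $X$ is countable.*

*If each $u(\cdot,t)$ is bounded, the conclusion persists when $X$ is replaced by the set $\Delta(X)$ of lotteries, with utility $U(\pi,t)=\int u(x,t)\,d\pi(x)$.*

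**Proof.** In each case, outside a null set of $\tau$ that does not depend on $x$, the function $u(x,\gamma(\cdot))$ has one-sided derivatives and the left one does not exceed the right one. In case (ii) this follows from the sublinearity of the directional derivative. In case (iii) it follows from almost everywhere differentiability. By dominated convergence, the property passes to lotteries. ■

## 3 Exact Envelope Theorems

### 3.1 A central result on necessity

Below, $D^+u(x,t)$ is taken with respect to $t$, with $x$ held fixed.

**Theorem 5** *Let $T=\Omega=[0,1]$ and let Assumption 2.1 hold. The following are equivalent:*

*(i) the kink set $K$ is null;*

*(ii) every incentive compatible mechanism satisfies*

$$V(t)=V(0)+\int_0^t D^+u(\chi(s),s)\,ds\qquad\text{for all } t\in T;$$

*(iii) payoff equivalence holds on $T$.*

*Moreover, suppose $|K|>0$. Then there are a Borel rule $\chi$, a payment rule $\mu$, and linearly independent continuous functions $\delta_n\ge0$, $n\ge1$, vanishing at $0$ and $1$, such that $\mu+\sum_n\lambda_n\delta_n$ implements $\chi$ for every sequence $\lambda_n\in[0,1]$.*

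**Proof.** Under (i), the two bounds in Lemma 2 coincide almost everywhere, which gives (ii). Clearly (ii) implies (iii). It remains to prove the last assertion, which shows that (iii) implies (i). Let $|K|>0$, and let $L$ be a common Lipschitz constant on $[0,1]$.

*Step 1: a menu.* For some rational $(p,c,\delta)$, a set of types of positive measure satisfies (4) for some alternative. By measurable selection and Lusin's theorem, there are a compact set $E$ and alternatives $x_a$, $a\in E$, with the following properties:

- $|E|>0$ and $\operatorname{diam}E\le\delta$;
- $u(x_a,\cdot)$ satisfies (4) at $a$;
- $x_a$ and $u(x_a,\cdot)\in C[0,1]$ depend continuously on $a$.

Define

$$g(a,s)=u(x_a,s)-u(x_a,a)-p(s-a),\qquad a\in E,\ s\in T.$$

This function is continuous, and it is Lipschitz in $s$ with constant $M=L+|p|$. Also,

$$g(a,a)=0,\qquad g(a,s)\le-c|s-a|\quad\text{for } a,s\in E. \tag{5}$$

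Given a continuous function $\psi$, offer each $x_a$ at the price $u(x_a,a)-pa-\psi(a)$. Type $s$ then obtains $g(a,s)+\psi(a)+ps$ from $x_a$. We need many functions $\psi$ for which $g(\cdot,s)+\psi$ has a common maximizer, for every $s\in T$.

*Step 2: the defect of a type.* For $s\in T$ let

$$e(s)=\min_{a\in E}\ \max_{a'\in E}\ \{g(a',s)-g(a,s)+c|a'-a|\},$$

and let $\hat a(s)$ attain the minimum. The function $e$ is nonnegative and $2M$-Lipschitz, and

$$g(a',s)\le g(\hat a(s),s)-c|a'-\hat a(s)|+e(s)\qquad\text{for all } a'\in E. \tag{6}$$

Thus type $s$ has a sharp preference for $\hat a(s)$, up to the error $e(s)$. Add (6) for $s$, with $a'=\hat a(s')$, to (6) for $s'$, with $a'=\hat a(s)$. This gives

$$2c\,|\hat a(s)-\hat a(s')|\le e(s)+e(s')+2M|s-s'|. \tag{7}$$

When $e(s)>0$, let $I(s)$ be the open interval with center $\hat a(s)$ and radius $3e(s)/c$. For $0<\eta\le 2M$, put

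$$B_\eta=\bigcup_{\{s:\ 0<e(s)\le\eta\}}I(s).$$

*Step 3: $|B_\eta|\to0$ as $\eta\to0$.* By the covering lemma, there are types $s_k$ with $0<e_k:=e(s_k)\le\eta$ such that the intervals $I(s_k)$ are disjoint and

$$|B_\eta|\le \frac{30}{c}\sum_k e_k.$$

Let $J_k=\{s\in T:|s-s_k|\le e_k/(4M)\}$. Then $|J_k|\ge e_k/(4M)$, and $0<e\le2\eta$ on $J_k$.

The sets $J_k$ are disjoint. Indeed, if $J_k$ met $J_l$, then (7) would give $|\hat a(s_k)-\hat a(s_l)|\le 3(e_k+e_l)/(4c)$, and $I(s_k)$ would meet $I(s_l)$. Consequently,

$$|B_\eta|\le\frac{120M}{c}\,\big|\{s\in T:0<e(s)\le2\eta\}\big|.$$

The sets on the right decrease to the empty set, and $T$ has finite measure. The claim follows.

*Step 4: prices.* Fix $\eta$ with $|B_\eta|<|E|$. Choose a closed interval $Q$ of length at most $\eta/c$ such that

$$A=(E\cap Q)\setminus B_\eta$$

has positive measure. Set $\psi(a)=c\operatorname{dist}(a,Q)$. Call $\varphi:\mathbb R\to(-\infty,0]$ *admissible* if it is $c/2$-Lipschitz, vanishes outside $Q$, and is constant on every interval disjoint from $A$.

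We claim that, for admissible $\varphi$ and any $s\in T$, *every maximizer $a$ of $g(\cdot,s)+\psi$ on $E$ also maximizes $g(\cdot,s)+\psi+\varphi$.*

If $a\notin Q$, this holds because $\varphi\le0=\varphi(a)$. Suppose then that $a\in Q$, so that $\psi(a)=0$. For every $a'\in E$,

$$g(a',s)-g(a,s)+c|a'-a|\le c|a'-a|-c\operatorname{dist}(a',Q)\le c|Q|\le\eta.$$

Hence $e(s)\le\eta$. Write $e=e(s)$ and $z=\hat a(s)$. The optimality of $a$ and (6) give

$$g(z,s)\le g(z,s)+\psi(z)\le g(a,s)\le g(z,s)-c|a-z|+e,$$

so $|a-z|\le e/c$. Either $e=0$ and $a=z$, or both points lie in $I(s)\subset B_\eta$, an interval disjoint from $A$. In both cases $\varphi(a)=\varphi(z)$.

Now take $a'\in E$. If $\varphi(a')=\varphi(z)$, then adding $\varphi$ does not change the comparison between $a'$ and $a$, so $a'$ is no better than $a$.

Otherwise, the segment from $z$ to $a'$ contains a point $a''\in A$. Since $a''\notin B_\eta$, we have $|a''-z|\ge3e/c$. The interval $Q$ contains both $a$ and $a''$, and $|a-z|\le e/c$. It therefore contains a piece of that segment of length at least $2e/c$. The slope of $\psi+\varphi$ is at most $c/2$ in absolute value on $Q$, and at most $c$ elsewhere. Thus

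$$(\psi+\varphi)(a')-(\psi+\varphi)(z)\le c|a'-z|-e.$$

Adding (6), and then using the optimality of $a$ and $\varphi(z)=\varphi(a)$, we obtain

$$g(a',s)+(\psi+\varphi)(a')\le g(z,s)+(\psi+\varphi)(z)\le g(a,s)+(\psi+\varphi)(a).$$

This proves the claim.

*Step 5: the mechanisms.* Since $\psi$ is $c$-Lipschitz, (5) shows that each $s\in E$ maximizes $g(\cdot,s)+\psi$. Put $\alpha(s)=s$ on $E$, and let $\alpha(s)$ be the least maximizer elsewhere. Then $\chi(s)=x_{\alpha(s)}$ is Borel. Let

$$\mu(s)=u(\chi(s),\alpha(s))-p\,\alpha(s)-\psi(\alpha(s)).$$

By Steps 1 and 4, $\mu-\varphi\circ\alpha$ implements $\chi$ for every admissible $\varphi$, including $\varphi=0$.

Choose infinitely many disjoint closed intervals $Q_n\subset Q$ that avoid $\alpha(0)$ and $\alpha(1)$ and satisfy $|A\cap Q_n|>0$. Define

$$\varphi_n(a)=-\frac c2\min\big\{|A\cap Q_n\cap(-\infty,a]|,\ |A\cap Q_n\cap[a,\infty)|\big\}.$$

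Every sum $\sum_n\lambda_n\varphi_n$ with $\lambda_n\in[0,1]$ is admissible. The functions $\delta_n=-\varphi_n\circ\alpha$ are nonnegative and vanish at $0$ and $1$. Each is continuous, being a difference of two value functions. Each is positive somewhere on $A\cap Q_n$, where all the others vanish, so they are linearly independent. ■

In particular, when $|K|>0$, revenue equivalence fails under every prior with full support, even if the payoffs of both extreme types are fixed.

**Remark 6** *The common Lipschitz constant can be replaced by the integrable bound used in [13], namely $|u(x,s)-u(x,t)|\le|\int_t^s b|$ with $b\in L^1[0,1]$. Assume without loss that $b\ge1$, and change variables to $\int_0^t b$. This change and its inverse are absolutely continuous. At almost every $t$ it multiplies all Dini derivatives by the same positive number, so it preserves (i), (ii) and (iii).*

Step 3 used the finite length of $T$. That hypothesis cannot be dropped.

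**Example 7** Let $X=[0,1]$ and $T=[0,\infty)$, with $u(x,t)=-|t-x|$ for $t\le1$. Let $(f_n)$ be dense in $C(X)$. Set $u(\cdot,t_n)=f_n$ along a sequence $1<t_1<t_2<\cdots$, and interpolate linearly in $t$. Space the $t_n$ so that they tend to infinity and $u$ is $1$-Lipschitz in $t$. Every type in $(0,1)$ is kinked, yet payoff equivalence holds on $T$.

To see this, let $V$ and $\tilde V$ be value functions for the same rule, with schedules $P$ and $\tilde P$ given by (3). By Lemma 2, $V-\tilde V$ equals a constant $k$ on $[1,\infty)$.

Fix $s\in T$ and $\varepsilon>0$, and let $a=\chi(s)$. Since $P$ is lower semicontinuous and bounded below, some $f_n$ satisfies $f_n\le P+\varepsilon$ and $f_n(a)\ge P(a)-\varepsilon$. Then $V(t_n)\le\varepsilon$ and $\tilde V(t_n)\ge P(a)-\varepsilon-\tilde P(a)$. Hence

$$k\le 2\varepsilon+\tilde P(a)-P(a)=2\varepsilon+(V-\tilde V)(s).$$

Letting $\varepsilon\to0$ and exchanging the two mechanisms gives $V-\tilde V=k$ on $T$.

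### 3.2 Multidimensional types

#### 3.2.1 Smoothly connected type spaces

A set is smoothly connected if any two of its points are joined by a $C^1$ path within it. This is the usual setting for payoff equivalence, and Theorem 5 identifies the utilities for which it suffices.

**Theorem 8** *Let $\Omega\subset\mathbb R^d$ be open and let Assumption 2.1 hold. Payoff equivalence holds on every smoothly connected $T\subset\Omega$ if and only if $K_\gamma$ is null for every $C^1$ path $\gamma$ in $\Omega$. It holds on every convex $T\subset\Omega$ if and only if $K_\gamma$ is null for every line segment $\gamma$ in $\Omega$.*

**Proof.** A mechanism on $T$ restricts to a mechanism on $[0,1]$ for the utility $u(x,\gamma(\tau))$. Sufficiency therefore follows from Theorem 5.

Conversely, suppose $|K_\gamma|>0$. There is no kink where $\gamma'=0$. The set $\{\gamma'\ne0\}$ is a countable union of compact intervals on which $\gamma$ is injective, and one of them, $J$, satisfies $|K_\gamma\cap J|>0$. Theorem 5, applied on $J$, shows that payoff equivalence fails on $\gamma(J)$. This set is smoothly connected, and it is convex if $\gamma$ is a segment. ■

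By Proposition 4, both differentiability and Clarke regularity are special cases of this condition. It becomes particularly simple for two common specifications.

**Corollary 9** *(a) Let $X=\Omega=\mathbb R^d$ and $u(x,t)=w(t-x)$, with $w$ Lipschitz. Payoff equivalence holds on every convex type space, or equivalently on every smoothly connected one, if and only if no restriction of $w$ to a line has a concave kink.*

*(b) Let $X=\prod_kX_k$ and $u(x,t)=\sum_ku_k(x_k,t_k)$, where each $u_k$ satisfies Assumption 2.1 on $[0,1]$. Payoff equivalence holds on $[0,1]^d$ if and only if every $u_k$ has a null kink set.*

**Proof.** (a) For a Lipschitz function, a kink along a $C^1$ path is a kink along its tangent line. This gives sufficiency. If $w$ has a kink at $z$ in the direction $y$, then every interior type $t$ of a segment parallel to $y$ is kinked, through the alternative $x=t-z$.

(b) For sufficiency, apply Theorem 5 along segments parallel to the axes. For necessity, use the rule of Theorem 5 in one coordinate and constant alternatives in the others. ■

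#### 3.2.2 A fixed convex type space

On a fixed type space of dimension two, Theorem 5 has no literal analogue.

**Example 10** Let $X=[0,1]$, $T=[0,1]\times[0,h]$ and $u(x,t)=xt_2-|t_1-x|$. Every interior type has the same kink, whatever the value of $h$. However, payoff equivalence holds on $T$ if and only if $h\ge2$.

If $h<2$, the rule $\chi(t)=t_1$ is implemented by $\mu(t)=\theta t_1$ for every $\theta\in[h-1,1]$.

Now let $h\ge2$, and let $V$ and $\tilde V$ be value functions for the same rule. By Lemma 2, both have derivative $\chi$ almost everywhere along each vertical segment. Hence $V-\tilde V=\varphi(t_1)$ for a Lipschitz function $\varphi$. Lemma 2 also gives $\varphi'(t_1)=0$ at each interior $t$ where both are differentiable and $\chi(t)\ne t_1$.

By Fubini's theorem, almost every $a$ with $\varphi'(a)\neq0$ therefore satisfies $V(a,h)=V(a,0)+ah$. Take two such points $a<a'$, and let $\Delta(r)=V(a',r)-V(a,r)$. Then

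$$\Delta(h)-\Delta(0)=h(a'-a),\qquad |\Delta|\le a'-a.$$

This forces $h=2$ and $\Delta(0)=-(a'-a)$. The same holds for $\tilde V$, so $\varphi(a)=\varphi(a')$. Thus $\varphi$ is constant on almost all of $\{\varphi'\ne0\}$. That set must then be null, and $\varphi$ is constant.

The outcome in this example depends on the smooth term $xt_2$. We therefore ask when payoff equivalence holds regardless of smooth terms. We do so for a class that includes maxmin expected utility over compact sets of priors, Leontief utility and piecewise linear loss aversion, when these are built from smooth payoffs.

**Assumption 3.1:** $T\subset\mathbb R^d$ is compact and convex, $X$ and $Z$ are compact metric spaces, and $u(x,t)=\min_{z\in Z}v(x,z,t)$, where $v$ and $\nabla_tv$ are continuous on $X\times Z\times\mathbb R^d$.

Let $Z(x,t)$ be the set of minimizers. Define

$$G(t)=\{\nabla_tv(x,z,t)-\nabla_tv(x,z',t):x\in X,\ z,z'\in Z(x,t)\},\qquad \kappa(t,y)=\max_{q\in G(t)}q\cdot y.$$

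On $T$ the correspondence $G$ is bounded, has a closed graph, and takes symmetric values. By Danskin's theorem, $\kappa(t,y)$ is the size of the largest kink at $t$ in the direction $y$. The *kink distance* is

$$\rho(a,b)=\inf_\gamma\int_0^1\kappa(\gamma(\tau),\gamma'(\tau))\,d\tau,$$

where $\gamma$ ranges over Lipschitz paths in $T$ from $a$ to $b$. It is a pseudo-distance, bounded by a multiple of $|a-b|$.

A *smooth extension* of the environment has alternatives $(\pi,w)\in\Delta(X)\times W$ and utility $U(\pi,t)+w(t)$. Here $W$ is any set of $C^1$ functions with a common Lipschitz constant. Let $\Gamma(a,b)$ be the supremum of

$$|(V-\tilde V)(b)-(V-\tilde V)(a)|$$

over all smooth extensions and all pairs of incentive compatible mechanisms on $T$ with the same allocation rule.

**Theorem 11** *Under Assumption 3.1, for all $a,b\in T$,*

$$\frac1d\,\rho(a,b)\le\Gamma(a,b)\le\rho(a,b).$$

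*In particular, payoff equivalence holds on $T$ in every smooth extension if and only if $\rho\equiv0$.*

**Proof.** *Upper bound.* Let $\gamma$ be a Lipschitz path from $a$ to $b$. Take a point $\tau$ at which $\gamma$, $V\circ\gamma$ and $\tilde V\circ\gamma$ are differentiable. Let $(\pi,w)$ be the alternative assigned to $\gamma(\tau)$, and put $f=(U(\pi,\cdot)+w)\circ\gamma$. Danskin's theorem and dominated convergence give

$$D_-f(\tau)-D^+f(\tau)\le\kappa(\gamma(\tau),\gamma'(\tau)).$$

By Lemma 2, the derivatives of $V\circ\gamma$ and $\tilde V\circ\gamma$ both lie in $[D^+f(\tau),D_-f(\tau)]$. Integrating their difference gives the bound.

*Lower bound.* Let $\varphi=\rho(a,\cdot)$. Fix $t\in T$ and write $y=s-t$. Using the segment from $t$ to $s$ and the upper hemicontinuity of $G$, we get

$$|\varphi(s)-\varphi(t)|\le\kappa(t,y)+o(|y|). \tag{8}$$

Let $r$ be the dimension of the span of $G(t)$. Choose $q_1,\dots,q_r\in G(t)$ spanning a parallelepiped of maximal volume, and put $q_k=0$ for $r<k\le d$. By Cramer's rule, each element of $G(t)$ is a combination of the $q_k$ with coefficients in $[-1,1]$. Hence

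$$\kappa(t,y)\le\sum_k|q_k\cdot y|. \tag{9}$$

Write $q_k=p_k-p_k'$, where $p_k$ and $p_k'$ are the gradients of two functions attaining the minimum at $(x_k,t)$. Then

$$u(x_k,s)-u(x_k,t)\le\min\{p_k\cdot y,\,p_k'\cdot y\}+o(|y|)=\tfrac12(p_k+p_k')\cdot y-\tfrac12|q_k\cdot y|+o(|y|).$$

Let $\pi_t$ give weight $1/d$ to each $x_k$, and let $\bar p_t=\sum_k(p_k+p_k')/(2d)$. Averaging over $k$ and using (8) and (9), we find

$$R_t(s):=U(\pi_t,s)-U(\pi_t,t)-\bar p_t\cdot y+\frac{|\varphi(s)-\varphi(t)|}{2d}\le o(|y|). \tag{10}$$

Moreover, $R_t(s)\le C|y|$ with $C$ independent of $t$.

Let $\varepsilon_t(r)$ be the supremum of $\max\{R_t(s),0\}/|s-t|$ over $s\in T$ with $0<|s-t|\le r$. This function is nondecreasing, is bounded by $C$, and tends to $0$ with $r$. Put

$$H_t(r)=\int_0^{2r}\!\!\int_1^2\varepsilon_t(\theta\sigma)\,d\theta\,d\sigma,\qquad w_t(s)=-\bar p_t\cdot(s-t)-H_t(|s-t|).$$

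Then $H_t$ is $C^1$, with $H_t'(0)=0$, $0\le H_t'\le2C$ and $H_t(r)\ge r\varepsilon_t(r)$. The functions $w_t$ are therefore $C^1$ with a common Lipschitz constant. For all $s,t\in T$, they satisfy

$$U(\pi_t,s)+w_t(s)-U(\pi_t,t)-w_t(t)\le-\frac{|\varphi(s)-\varphi(t)|}{2d}.$$

So (2) holds for the rule $t\mapsto(\pi_t,w_t)$ with each of the value functions $\pm\varphi/(2d)$. Their difference changes by $\rho(a,b)/d$ between $a$ and $b$. ■

When the kinks vary regularly, ordinary goods with linear valuations are enough to detect the failure.

**Corollary 12** *Under Assumption 3.1, suppose that $\nabla_tv$ is Lipschitz in $t$ uniformly in $(x,z)$, and that $\kappa(t,y)$ is Lipschitz in $t$ uniformly in $|y|\le1$. Then Theorem 11 remains true when $W$ is restricted to linear functions.*

**Proof.** The error terms in (8) and (10) are now at most $C'|y|^2$, uniformly in $t$. Take $w_t(s)=(2C't-\bar p_t)\cdot s$. Then (2) holds with the value functions $C'|t|^2\pm\varphi(t)/(2d)$. ■

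The kink distance vanishes whenever smooth vector fields of kink-free directions satisfy Chow's bracket condition. In dimension three, concave kinks can thus be present everywhere and still be harmless.

**Example 13** Let $X=T=[0,1]^3$, let $\ell_x(y)=y_3-x_1y_2$, and set

$$u(x,t)=-\sqrt{\ell_x(t-x)^2+|t-x|^4}.$$

This utility is concave in $t$. It is the minimum of $z_1\ell_x(t-x)+z_2|t-x|^2$ over the unit circle, and the minimizer is unique unless $t=x$. Hence

$$\kappa(t,y)=2|y_3-t_1y_2|,$$

so every type is kinked. The fields $\partial_1$ and $\partial_2+t_1\partial_3$ are kink-free, and their bracket is $\partial_3$. By Chow's theorem, $\rho=0$ on the interior of $T$, and by continuity on all of $T$. Payoff equivalence therefore holds in every smooth extension.

If instead $\ell_x(y)=y_3$, the rule $\chi(t)=t$ is implemented by $\mu(t)=\theta t_3$ for every $\theta\in[-1,1]$.

## 4 Applications and Extensions

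### 4.1 Bayesian mechanisms

Suppose that several agents have independent private types. Each report of a given agent then induces a lottery over alternatives and an expected payment. Bayesian incentive compatibility is condition (2) for the utility $U$ on $\Delta(X)$.

**Corollary 14** *Let an agent have types in $[0,1]$ and a bounded utility satisfying Assumption 2.1. The allocation rule determines her interim payoff up to a constant, in every possibly randomized Bayesian incentive compatible mechanism, if and only if the kink set of $U$ is null. If every $u(x,\cdot)$ has one-sided derivatives, that kink set equals $K$.*

**Proof.** Apply Theorem 5 to $\Delta(X)$. For necessity, use a rule that ignores the other agents' reports. When one-sided derivatives exist, dominated convergence shows that a lottery has a concave kink at $t$ only if some alternative does. ■

Without one-sided derivatives, randomization alone can destroy payoff equivalence. Let $X=[0,1]\times\{-1,1\}$ and

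$$u((a,\sigma),t)=|t-a|\,\big(-1+2\sigma\sin\log|t-a|\big),$$

with value $0$ at $t=a$. Each alternative is differentiable in $t$ away from $a$, and at $a$ it has $D^+u=1$ and $D_-u=-1$. So $K$ is empty, and every deterministic rule on $[0,1]$ satisfies payoff equivalence. A fair lottery over $\sigma$, however, has utility $-|t-a|$.

### 4.2 Generic Lipschitz utilities

Let $X$ be a compact metric space, let $S\subset\mathbb R^d$ be a closed ball, and let $L>0$. Denote by $\mathcal U$ the space of continuous functions on $X\times S$ that are $L$-Lipschitz in $t$. It is complete in the supremum norm.

Part (b) below is a parametric version of a theorem of Borwein and Wang [1]. It shows that bounds stated in terms of Clarke gradients, such as those of [15], generically give nothing beyond the Lipschitz constant.

**Proposition 15** *For all $u$ in a residual subset of $\mathcal U$:*

*(a) payoff equivalence holds, with lotteries, on every smoothly connected subset of the interior of $S$;*

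*(b) the Clarke gradient $\partial_tu(x,t)$ is the closed ball of radius $L$, for every $x$ and every interior $t$.*

**Proof.** (a) Let $F_n$ consist of the $u$ for which there are a lottery $\pi$, a unit vector $y$, a number $|p|\le L$ and a point $t$ at distance at least $1/n$ from the complement of $S$, with

$$U(\pi,t+hy)\le U(\pi,t)+ph-|h|/n\qquad\text{for } |h|\le1/n.$$

By compactness, $F_n$ is closed. It contains no $u$ with a continuous gradient in $t$. Such functions are dense in $\mathcal U$, as one sees by composing with the projection onto $S$ and mollifying in $t$. So $F_n$ is nowhere dense. Outside $\bigcup_nF_n$, no lottery has a concave kink along a line, or along a $C^1$ path, and Theorem 8 applies.

(b) Let $F_n'$ consist of the $u$ for which there are $x$, a unit vector $y$ and a point $t$ at distance at least $2/n$ from the complement of $S$, with

$$u(x,s+hy)-u(x,s)\le(L-1/n)h\qquad\text{for } |s-t|\le1/n,\ 0\le h\le1/n.$$

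These sets are closed, and their union contains every $u$ that violates (b).

Given $u$, first scale it slightly so that its Lipschitz constant is below $L$. Take a finite $1/(2n)$-net $\{t_j\}$ of $S$, and replace $u$ by

$$\max\Big\{u(x,t),\ \max_j\big[u(x,t_j)+\varepsilon-L|t-t_j|\big]\Big\}.$$

This changes $u$ by at most $\varepsilon$. Near each $t_j$ the new function is a cone of slope $L$, so it is not in $F_n'$. Hence $F_n'$ is nowhere dense. ■

### 4.3 Groves payments and transport potentials

Let $w:X\to\mathbb R$ be the total valuation of the rest of society. A rule is efficient if $\chi(t)$ maximizes $u(x,t)+w(x)$ for every $t$. Its Groves payments are $-w\circ\chi$ plus a constant. On an interval, the next result gives the exact scope of Holmström's uniqueness theorem [9] among Lipschitz valuations.

**Corollary 16** *Let $T=[0,1]$ and let Assumption 2.1 hold. Groves payments are the only ones that implement an efficient rule, for every $w$ and every efficient rule, if and only if $K$ is null.*

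**Proof.** Sufficiency follows from Theorem 5. For necessity, take the mechanism $(\chi,\mu)$ constructed there and put $w=-P$, with $P$ given by (3). Then $\chi$ is efficient and $\mu$ is a Groves payment. The payment $\mu+\delta_1$ also implements $\chi$, and it is not a Groves payment. ■

Finally, let $X$ be compact and $u$ continuous. Given probability measures $m$ on $[0,1]$ and $\nu$ on $X$, consider the problem of minimizing $\int V\,dm+\int P\,d\nu$ over continuous pairs with $V(t)+P(x)\ge u(x,t)$. Call $V$ a potential if it belongs to an optimal pair. For differentiable costs, uniqueness theorems are given by Staudt, Hundrieser and Munk [18] and by Ford [7].

**Corollary 17** *Let $X$ be compact, let $u$ be continuous and satisfy Assumption 2.1 on $[0,1]$, and let $m$ have full support. The potential is unique up to a constant for every $\nu$ if and only if $K$ is null.*

**Proof.** The support of an optimal plan projects onto $[0,1]$, so it contains the graph of some rule $\chi$. By complementary slackness, every potential is the value function of an incentive compatible mechanism with this rule. Theorem 5 then gives sufficiency.

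For necessity, let $\nu$ be the image of $m$ under the Borel rule of Theorem 5. Each value function for that rule, paired with (3), satisfies the constraint, with equality on the graph of $\chi$. Each is therefore a potential. ■

## 5 Appendix: Mathematical Tools

### 5.1 Selection and covering

*Measurable selection* [10, Theorems 18.1 and 21.10]. Let $B\subset X\times[0,1]$ be Borel, with $X$ as in Assumption 2.1. The projection of $B$ on $[0,1]$ is analytic, hence Lebesgue measurable. On this projection there is a Lebesgue measurable map $t\mapsto x_t$ with $(x_t,t)\in B$.

*Lusin's theorem* [10, Theorem 17.12]. A measurable map from a subset of $[0,1]$ of positive measure into a separable metric space is continuous on some compact subset of positive measure. We apply this to $t\mapsto(x_t,u(x_t,\cdot))$. That map is measurable because the evaluation maps generate the Borel sets of $C[0,1]$.

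*Covering lemma* (Vitali). Any family of nonempty open intervals of bounded length has a countable disjoint subfamily whose fivefold enlargements cover the union of the family.

### 5.2 Derivatives

The Clarke gradient of a Lipschitz function $f$ at $t$ is the compact convex set with support function

$$f^\circ(t;y)=\limsup_{s\to t,\ h\downarrow0}\frac{f(s+hy)-f(s)}{h}.$$

The function is upper Clarke regular at $t$ if its directional derivative exists and equals $f^\circ(t;\cdot)$, which is sublinear [5].

*Danskin's theorem* [6]. Under Assumption 3.1, $u(x,\cdot)$ has directional derivative $\min_{z\in Z(x,t)}\nabla_tv(x,z,t)\cdot y$ at $t$ in the direction $y$.

### 5.3 Connectivity and duality

*Chow's theorem* [14]. Suppose that smooth vector fields on a connected open subset of $\mathbb R^d$, together with their iterated brackets, span $\mathbb R^d$ at each point. Then any two points are joined, within the set, by a Lipschitz path tangent almost everywhere to the span of the fields.

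*Kantorovich duality* [19, Theorem 5.10]. For continuous $u$ on a product of compact metric spaces, some coupling of $m$ and $\nu$ maximizes the integral of $u$. A continuous feasible pair $(V,P)$ is optimal if and only if $V(t)+P(x)=u(x,t)$ on the support of that coupling.
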